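# On the Distribution of the Memory Occupancy of a Multipartite Entanglement Switch with Identical Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a quantum switch that serves $n$-partite entangled states to $k>n$ users over identical Poisson links, with unlimited memory and no decoherence. Nain, Vardoyan, Guha and Towsley computed the mean number of qubits that it stores in steady state. We find the asymptotic distribution of this number. It is the sum of a uniform variable on $\{0,\dots,n-1\}$ and an independent variable $S$, whose centered moments of every order we bound uniformly in $k$ and $n$. If $n\to\infty$ and $n/k$ has a positive limit, then $S$ is asymptotically Gaussian with an explicit variance, even when $k=n+1$. As $k\to\infty$, uniformly in $2\le n<k$, the variance of the occupancy is asymptotic to $(n^2-1)/12+n^3/(4(k-n)^2)$. For large $n$, its law passes from uniform to Gaussian when $k-n$ is of order $\sqrt n$.

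## 1 Introduction

A switch that distributes multipartite entanglement must hold each qubit until enough partners are available. Quantum memories are scarce, so it matters how many are in use. The mean occupancy answers this only in part, because a memory has to accommodate the fluctuations as well.

In queueing terms, $k$ clients send parts to a server according to independent Poisson processes of equal rate. Whenever $n$ different clients have a part waiting, the server removes one part of each. We call this a *swap*. Let $|\mathbf Q|$ be the number of stored parts in steady state. Nain, Vardoyan, Guha and Towsley [1] proved that the system is stable exactly when $k>n$, and that then

$$\mathbb E|\mathbf Q|=\frac{k(n-1)}{2(k-n)}. \tag{1}$$

They conjectured that the second moment is finite, and later computed the variance for $n=3$ [2]. To our knowledge, neither the variance nor the distribution has been determined for $n\ge4$, even asymptotically.

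We strengthen (1) to a limit theorem for the whole distribution and all its moments. Throughout, $2\le n<k$ and

$$m=\frac{n(n-1)}{2(k-n)},\qquad \sigma=\frac{k\sqrt n}{k-n}.$$

Our results are the following.

- $|\mathbf Q|$ is distributed as $U+S$, where $U$ is uniform on $\{0,\dots,n-1\}$ and $S$ is independent of $U$ with mean $m$ (Section 5).
- If $n\to\infty$ and $n/k\to r\in[0,1]$, then
$$\frac{S-m}{\sigma}\Rightarrow\mathcal N(0,v(r)),$$
with convergence of all moments. The function $v$ is explicit and positive on $(0,1]$, with $v(0)=0$ and $v(1)=1/4$ (Section 6).
- As $k\to\infty$, uniformly in $2\le n<k$,
$$\operatorname{Var}|\mathbf Q|\sim\frac{n^2-1}{12}+\frac{n^3}{4(k-n)^2}.$$
As $n\to\infty$, the occupancy is asymptotically uniform if $k-n\gg\sqrt n$, Gaussian if $k-n\ll\sqrt n$, and a convolution of the two in between (Section 7).
- For every $p\ge1$, $\|S-m\|_p\le C_p\sigma$, where $C_p$ depends on neither $k$ nor $n$ (Section 8).

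The main step is a pathwise inequality: if a swap leaves at most $a$ qubits behind, then a certain martingale is at most $a-m$. This compares the distribution function of $S$ with a Gaussian one from one side. Formula (1) shows that the two means agree, which forces equality in the limit.

Sections 2 and 3 give background and related work, and Section 4 sets up the model. Sections 5–8 contain the results, and Section 9 concludes. The appendices hold the longer computations.

## 2 Background

Each user is joined to the switch by a link that produces Bell pairs at rate $\mu$. The switch keeps one qubit of every pair. A joint measurement on $n$ qubits from distinct links consumes them and, with probability $q$, leaves the corresponding users with a GHZ state. Neither $q$ nor $\mu$ affects the stationary occupancy.

We keep the assumptions of [1]. Memory is unlimited, stored states do not decay, any $n$ users may be served together, and a swap is made as soon as one is possible.

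## 3 Related Work

For $n=2$ the occupancy is a birth–death process with a known law [3]. For $n=3$, the variance is obtained in [2] by reducing a functional equation in two variables to a boundary value problem. For general $n$, [1] uses Lyapunov functions to obtain stability, the capacity and (1). The switch is also a greedy matching model on a complete uniform hypergraph. Rahme and Moyal [4] studied the stability of hypergraph matching, and Mathieu [5] and Nguyen and Bušić [6] characterized when some policy stabilizes it. These results allow unequal rates but do not describe stationary fluctuations.

The closest probabilistic analogue is the Atlas model, in which the lowest of $n$ Brownian particles receives a drift. Pal and Pitman [7, Corollary 10] showed that its stationary gaps are independent exponentials. With drift $k-n$, the total height above the lowest particle is therefore a Gamma variable with mean $m$ and variance $(n-1)n^2/(4(k-n)^2)$. This agrees with our value $v(1)=1/4$. It does not prove it, since no such product form is available for the switch, and here the dimension grows with the scaling.

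Dembo and Tsai [8] obtained Gaussian fluctuations for the lowest particle of the infinite Atlas model. We borrow two ideas from them. The first is to test the empirical measure against a solution of the backward equation. The second is to choose the test function so that the position of the lowest particle has no first-order effect. Their estimates use the explicit stationary law, and the lattice model of Hernández, Jara and Valentim [9] also has a product-form stationary law. We instead use a test function for which the error has a fixed sign.

## 4 The Model & Preliminaries

### 4.1 The Model

For a nonnegative vector $\mathbf x$, let $|\mathbf x|=\sum_ix_i$. We write $\|\cdot\|_p$ for the $L^p$ norm and $\nabla F(x)=F(x+1)-F(x)$. Constants denoted by $C$ may change from line to line and never depend on $k$ or $n$. Put

$$\gamma=k-n,\qquad\rho=\frac nk,\qquad\varepsilon=1-\rho,\qquad\lambda=\frac{n-1}{\gamma}.$$

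Then $\sigma=\sqrt n/\varepsilon$, and

$$1+\lambda\le\frac1\varepsilon\le\min\{\sigma,n+1\},\qquad\lambda^2k\le\sigma^2,\qquad\max\{m,\sigma\}\le\frac n\varepsilon. \tag{2}$$

The state space $\mathcal R$ consists of the vectors in $\mathbb N^k$ with at most $n-1$ nonzero entries. We observe the system at arrival epochs. This preserves the stationary law, because the total arrival rate is constant. At step $t$, a uniformly chosen link $\omega_t$ gains a qubit. If $n$ entries are then nonzero, each of them decreases by one. Call the resulting state $\mathbf Q_t=(Q_t^1,\dots,Q_t^k)$.

The chain is irreducible. Every state can be reached from $\mathbf 0$ without a swap. Conversely, arrivals on empty links trigger a swap that lowers every positive entry.

### 4.2 Preliminaries

We use four standard results. For a martingale $M$, let $\langle M\rangle$ be the sum of the conditional variances of its increments.

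**(T1) Drift criterion** [10, Chapters 11 and 14]. Suppose that a nonnegative function on $\mathcal R$ has one-step drift at most $c'-c|\mathbf x|^s$, with $c,s>0$. Then the chain is positive recurrent and $\mathbb E|\mathbf Q|^s<\infty$.

**(T2) Comonotone bound** [11]. Suppose that $\xi_j\overset d=F_j(\xi)$ for each $j$, where the $F_j$ are nonnegative and all monotone in the same direction. Then, whatever the joint law of the $\xi_j$,
$$\mathbb E\,\Gamma\Big(\sum_j\xi_j\Big)\le\mathbb E\,\Gamma\Big(\sum_jF_j(\xi)\Big)$$
for every nonnegative, nondecreasing convex $\Gamma$. Infinite sums are covered by monotone convergence.

**(T3) Burkholder's inequality** [12, Theorem 21.1]. If $M$ starts at zero and has increments bounded by $c$, then $\|M\|_{2p}\le C_p(\|\langle M\rangle\|_p^{1/2}+c)$ for $p\ge1$.

**(T4) Martingale central limit theorem** [13, Section 3.2]. Consider martingales starting at zero whose increments are bounded by constants tending to zero. If $\langle M\rangle$ tends in probability to a constant $v$, then $M\Rightarrow\mathcal N(0,v)$.

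**Lemma 4.1.** *The chain is positive recurrent, all moments of $|\mathbf Q|$ are finite, and (1) holds.*

*Proof.* Let $f(\mathbf x)=\sum_ix_i^2-|\mathbf x|^2/n$. Up to a factor, this is the member $b=-2/(n-1)$ of the quadratic family used in [1]. By Cauchy–Schwarz, $|\mathbf x|^2/(n(n-1))\le f(\mathbf x)\le|\mathbf x|^2$ on $\mathcal R$.

If $\mathbf y$ has exactly $n$ nonzero entries, a swap changes both $\sum_iy_i^2$ and $|\mathbf y|^2/n$ by $n-2|\mathbf y|$, so it preserves $f$. An arrival on link $i$ therefore changes $f$ by $2x_i+1-(2|\mathbf x|+1)/n$. The drift of $f$ is

$$-\frac{2\gamma}{nk}|\mathbf x|+\frac{n-1}{n}.$$

By the binomial theorem, for each integer $p\ge1$ the drift of $f^p$ is at most $c'-c|\mathbf x|^{2p-1}$, with $c,c'>0$ depending on $k,n,p$. Now apply (T1). Setting the stationary mean drift of $f$ to zero gives (1). ∎

Take a stationary version of the chain indexed by $t\in\mathbb Z$, with natural filtration $(\mathcal F_t)$ of the states and arrivals. Modulo $n$, the total $|\mathbf Q_t|$ increases by one at each step. So the residue of $|\mathbf Q_t|-t$ is constant in time and uniformly distributed. **From now on we condition on this residue being zero.**

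Under this conditioning, $\omega_t$ is still uniform and independent of $\mathcal F_{t-1}$. The process is invariant under time shifts by $n$, and $\mathbf Q_t$ has the law of $\mathbf Q$ given $|\mathbf Q|\equiv t\pmod n$. Define

$$D_t=\frac{t-|\mathbf Q_t|}{n},\qquad T_\ell=\min\{t:D_t\ge\ell\},\qquad S_\ell=T_\ell-n\ell=|\mathbf Q_{T_\ell}|.$$

The integer $D_t$ increases by one at each swap and is otherwise constant. Thus $T_\ell$ is the time of swap $\ell$, and $S_\ell$ is the number of qubits it leaves behind. A time shift by $n$ maps $S_\ell$ to $S_{\ell+1}$, so every $S_\ell$ has the law of $S:=S_0$.

We also need a random walk. Let $B_u$ count the successes in the first $u$ of a sequence of Bernoulli$(1/k)$ trials, independent of the chain. Put $b(u,j)=\mathbb P(B_u=j)$, with $b(u,j)=0$ for $u<0$, and

$$Z_u=u-nB_u,\qquad W=-\min_{u\ge0}Z_u,\qquad G(z)=\sum_{u\ge0}\mathbb P(Z_u=z)=\sum_{j\ge0}b(nj+z,j).$$

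Note that $\mathbb EZ_u=\varepsilon u$ and $\operatorname{Var}Z_u\le nu$. When $W$ appears in the same expression as $S$, $B$ or $Z$, it denotes an independent copy.

**Lemma 4.2.**

(a) *For $0\le\theta\le1/n$, $\mathbb Ee^{-\theta Z_1}\le e^{-\theta\varepsilon+n\theta^2}$. Moreover,*
$$\mathbb P(Z_u\le z)\le e^{\varepsilon z/(2n)-u/(4\sigma^2)},\qquad\mathbb P(W\ge w)\le e^{-\varepsilon w/(2n)}.$$

(b) *For $z\in\mathbb Z$, $\varepsilon G(z)=\mathbb P(W\ge-z)$.*

(c) *For integers $z\ge1$, $\sum_{j\ge0}\frac{z}{nj+z}\,b(nj+z,j)=1$.*

(d) *$\mathbb P(W=0)=\gamma/(k-1)$, and $\mathbb EF(W-Z_1)=\mathbb EF(W)-\varepsilon\nabla F(-1)$ for $F$ of polynomial growth.*

(e) *For $z\in\mathbb Z$, $\sum_{j\ge0}|b(nj+z,j)-b(nj+z-1,j)|\le6/n+\mathbf 1_{\{z=0\}}$.*

(f) *Let $Y=\lfloor W/n\rfloor$ and $\alpha_i=\binom nik^{-i}$. Then $\mathbb EY=\alpha_2/\varepsilon=m/k$ and $\mathbb E\binom Y2=\alpha_3/\varepsilon+\alpha_2^2/\varepsilon^2$.*

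The proof is in Appendix A.

Define the *level* of link $i$ as $X_i(t)=D_t+Q_t^i$. At step $t$, the level of link $\omega_t$ rises by one. If $t=T_\ell$, the $\gamma$ links that miss the swap also rise, from $\ell-1$ to $\ell$. No other level changes.

For a function $\psi$ on $\mathbb Z$, put $\psi_u(x)=\mathbb E\psi(x+B_u)$. Then $\psi_{u+1}=\psi_u+\nabla\psi_u/k$.

**Lemma 4.3.** *Let $\psi$ be nondecreasing, with $0\le\psi(x)\le(x+c)^+$ for some $c$. For every $a\in\mathbb Z$,*

$$\sum_{i=1}^k\psi(X_i(a))=\gamma\sum_{\ell:\,T_\ell\le a}\nabla\psi_{a-T_\ell}(\ell-1)+M^\psi(a), \tag{3}$$

*where the series of martingale differences*

$$M^\psi(a)=\sum_{t\le a}\Big[\nabla\psi_{a-t}(X_{\omega_t}(t-1))-\frac1k\sum_{i=1}^k\nabla\psi_{a-t}(X_i(t-1))\Big]$$

*converges in $L^1$ and has mean zero.*

*Proof.* From time $t-1$ to time $t$, the quantity $\sum_i\psi_{a-t}(X_i(t))$ changes by the bracket above, plus $\gamma\nabla\psi_{a-t}(\ell-1)$ if $t=T_\ell$. Sum over $s<t\le a$. Since $X_i(s)\le s/n+|\mathbf Q_s|$, the initial term satisfies

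$$0\le\mathbb E\psi_{a-s}(X_i(s))\le\mathbb E\Big(|\mathbf Q_s|+c+\frac{a-Z_{a-s}}n\Big)^+.$$

This tends to zero as $s\to-\infty$, by dominated convergence. Indeed, $|\mathbf Q_s|$ has one of $n$ integrable laws, while $Z$ tends to $+\infty$ and has an integrable minimum. The sum over $\ell$ has nonnegative terms and bounded expectation, so it converges in $L^1$. Hence so does the martingale series. ∎

By linearity, (3) extends to linear combinations of such functions. For fixed $a$, let $\nu_u$ be the empirical distribution of the $k$ levels at time $a-u-1$. Then

$$\langle M^\psi(a)\rangle=\sum_{u\ge0}\operatorname{Var}_{\nu_u}(\nabla\psi_u). \tag{4}$$

Let $\varphi(x)=\mathbf 1_{\{x\ge0\}}$. Taking $\psi=\varphi(\cdot-x)$ in (3) gives

$$\frac1k\#\{i:X_i(t)\ge x\}=\varepsilon\sum_{j\ge0}b(nj+t-nx-S_{x-j},\,j)+\frac1kM^\psi(t). \tag{5}$$

Take expectations, and use the symmetry of the links and Lemma 4.2(b). For every $i$ and $t$, we obtain

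$$X_i(t)\overset d=\Big\lfloor\frac{t+W-S}{n}\Big\rfloor. \tag{6}$$

## 5 Number of Qubits Left by a Swap

We first reduce the study of $|\mathbf Q|$ to that of $S$.

**Proposition 5.1 (Decomposition).** *Let $U$ be uniform on $\{0,\dots,n-1\}$ and independent of $S$. Then $|\mathbf Q|\overset d=U+S$ and $\mathbb ES=m$.*

*Proof.* For an integer $a$, we have $\{S\le a\}=\{D_a\ge0\}=\{|\mathbf Q_a|\le a\}$. Since $\mathbf Q_{a-n}\overset d=\mathbf Q_a$,

$$\mathbb P(a-n<S\le a)=\mathbb P(|\mathbf Q_a|=a)=n\,\mathbb P(|\mathbf Q|=a).$$

This is the first claim. By (1), $\mathbb ES=\mathbb E|\mathbf Q|-(n-1)/2=m$. ∎

For the rest of the paper, set

$$h(x)=x^+-\lambda\varphi(x),\qquad g_u=\nabla h_u=\varphi_u-\lambda\nabla\varphi_u,\qquad M(a)=M^h(a).$$

Thus $g_u(x)=1$ for $x\ge0$, and $g_u(-j-1)=\mathbb P(B_u>j)-\lambda b(u,j)$ for $j\ge0$. Since $-\lambda\le g_u\le1$, the increments of $M(a)$ are bounded by $1/\varepsilon$.

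The value of $\lambda$ is chosen to give the following identity. For $u\ge1$ and $j\ge0$,

$$\gamma\,[g_u(-j-1)-g_{u-1}(-j-1)]=\frac{k-1}k\,b(u-1,j)-\frac{n-1}k\,b(u-1,j-1)=\frac{u-nj}{u}\,b(u,j). \tag{7}$$

So $u\mapsto g_u(-j-1)$ has a global minimum at $u=nj$, for every $j$ at once. Define

$$e_j(z)=\sum_{y=1}^z\frac y{nj+y}\,b(nj+y,j),$$

with $e_j(z)=0$ for $z\le0$. These functions are nonnegative and nondecreasing. By Lemma 4.2(c), $\sum_je_j(z)=z^+$. By (7), whenever $nj+z\ge0$,

$$\gamma g_{nj+z}(-j-1)\ge\gamma g_{nj}(-j-1)+e_j(z). \tag{8}$$

**Proposition 5.2 (One-Sided Comparison).** *For $a\in\mathbb Z$, let $\widehat S(a)=a-\sum_{j\ge0}e_j(a-S_{-j})$. Almost surely on $\{S\le a\}$,*

$$m+M(a)\le\widehat S(a)\le a. \tag{9}$$

*Moreover, $\mathbb E\widehat S(a)=m-\mathbb E(S-a)^+$. If $a\ge m$ and $p\ge1$, then*

$$\|(m-\widehat S(a))^+\|_p\le\|(m-S)^+\|_p. \tag{10}$$

*Proof.* On $\{S\le a\}$ we have $D_a\ge0$, so all levels at time $a$ are nonnegative. With $\psi=h$, the left side of (3) is then

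$$kD_a+|\mathbf Q_a|-\lambda k=a+\gamma D_a-\lambda k.$$

On the right side, the swaps $\ell=1,\dots,D_a$ contribute $\gamma D_a$. Writing $\ell=-j$ for the others, we get

$$a=\lambda k+\gamma\sum_{j\ge0}g_{nj+a-S_{-j}}(-j-1)+M(a).$$

By Lemma 4.2(b), $\gamma\lambda G(0)=\lambda k$. Parts (b) and (f) then give

$$\lambda k+\gamma\sum_{j\ge0}g_{nj}(-j-1)=\gamma\sum_{j\ge0}\mathbb P(B_{nj}>j)=\gamma\sum_{x\ge1}G(-nx)=k\,\mathbb EY=m.$$

Together with (8), these two identities prove (9).

Each $S_{-j}$ has the law of $S$. Hence $\mathbb E\widehat S(a)=a-\mathbb E(a-S)^+=m-\mathbb E(S-a)^+$.

For (10), apply (T2) with $\xi=a-S$, $F_j=e_j$ and $\Gamma(y)=((y+m-a)^+)^p$. When $a\ge m$, we have $\Gamma((a-S)^+)=((m-S)^+)^p$. ∎

## 6 Gaussian Limit

For $0<r<1$, let $\Pi_j$ be Poisson with mean $rj$. Put $\bar P_j=\mathbb P(\Pi_j\ge j)$ and $\bar d_j=\mathbb E(\Pi_j-j)^+/j$, and define

$$v(r)=\frac{r(3-r+r^2)}6-\frac{1-r}r\sum_{j\ge1}\bar d_j\Big[2r\bar P_j-\big(2(1-r)j+1\big)\bar d_j\Big]. \tag{11}$$

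Set $v(0)=0$ and $v(1)=1/4$.

**Theorem 6.1 (Limit Law).** *Let $k>n$ vary so that $n\to\infty$ and $n/k\to r\in[0,1]$. Then $(S-m)/\sigma$ converges to $\mathcal N(0,v(r))$ in distribution and with all moments. If $r>0$, then $v(r)>0$.*

The proof uses the bound $\|S-m\|_p\le C_p\sigma$ of Proposition 8.1, which relies only on Sections 4 and 5. It also uses two lemmas on the quantity

$$V=\sum_{u\ge0}\mathbb E\big[g_u(Y_{u+1})^2\big],\qquad\text{where }Y_u=\Big\lfloor\frac{W-u}n\Big\rfloor.$$

By (6), $Y_{u+1}$ has the law that a level at time $a-u-1$ would have if $S$ were equal to $a$.

**Lemma 6.2.** *For every $u\ge0$, $\mathbb Eg_u(Y_{u+1})=0$. Under the assumptions of Theorem 6.1, $V/\sigma^2\to v(r)$, and $v(r)\ge r^2(1-r)/2$.*

**Lemma 6.3.** *If $|a-m|\le c\sigma$, then $\mathbb E|\langle M(a)\rangle-V|\le C\sigma^2n^{-1/4}$, where $C$ depends only on $c$.*

These are proved in Appendices B and C.

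*Proof of Theorem 6.1.* Fix $x\in\mathbb R$ and put $a=\lfloor m+x\sigma\rfloor$. The increments of $M(a)/\sigma$ are bounded by $n^{-1/2}$. By the two lemmas, $\langle M(a)\rangle/\sigma^2\to v(r)$ in probability. We may discard a remote part of the series with variance $o(\sigma^2)$, leaving a finite martingale. Then (T4) gives $M(a)/\sigma\Rightarrow N$, where $N\sim\mathcal N(0,v(r))$. By (9),

$$\mathbb P\Big(\frac{S-m}\sigma\le x\Big)=\mathbb P(S\le a)\le\mathbb P\Big(\frac{M(a)}\sigma\le x\Big).$$

By Proposition 8.1, $(S-m)/\sigma$ is bounded in every $L^p$. It is therefore tight, and any subsequential limit $\xi$ has mean zero. The last display gives $\mathbb P(\xi\le x)\le\mathbb P(N\le x)$ for almost every $x$. On the other hand,

$$\int_{\mathbb R}\big[\mathbb P(N\le x)-\mathbb P(\xi\le x)\big]\,dx=\mathbb E\xi-\mathbb EN=0.$$

Hence $\xi\overset d=N$. The $L^p$ bounds give convergence of moments. Positivity of $v$ follows from Lemma 6.2 and $v(1)=1/4$. ∎

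## 7 Variance and Law of the Number of Qubits in Memory

We now return to $|\mathbf Q|$. Proposition 5.1 gives $\operatorname{Var}|\mathbf Q|=(n^2-1)/12+\operatorname{Var}S$. So, under the assumptions of Theorem 6.1,

$$\operatorname{Var}|\mathbf Q|=\frac{n^2-1}{12}+\big(v(r)+o(1)\big)\frac{nk^2}{(k-n)^2}. \tag{12}$$

To leading order, one closed formula covers all regimes.

**Proposition 7.1 (Variance).** *As $k\to\infty$, uniformly in $2\le n<k$,*

$$\operatorname{Var}|\mathbf Q|=(1+o(1))\Big[\frac{n^2-1}{12}+\frac{n^3}{4(k-n)^2}\Big].$$

*For all $k>n\ge2$, the ratio of the variance to the bracket lies between two positive absolute constants.*

*Proof.* By passing to subsequences, we may assume either that $n$ is constant, or that $n\to\infty$ and $n/k\to r$.

If $n$ is constant, then $\mathbb ES=m\to0$, and $\|S\|_4$ is bounded by Proposition 8.1. Since $S\ge0$, it follows that $\operatorname{Var}S\to0$. Also $n^3/\gamma^2\to0$.

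If $n\to\infty$ and $r<1$, both $\operatorname{Var}S$ and $n^3/\gamma^2$ are $O(n)$, which is negligible beside $n^2$. If $r=1$, then (12) gives $\operatorname{Var}S\sim n^3/(4\gamma^2)$.

The last claim follows because only finitely many pairs $(k,n)$ have $k$ below a given bound. ∎

**Proposition 7.2 (Transition at $k-n\asymp\sqrt n$).** *Let $k>n\to\infty$ with $(k-n)/\sqrt n\to c\in[0,\infty]$. Let $U_0$ be uniform on $[0,1]$, and let $N_0$ be an independent standard Gaussian. Then, with convergence of all moments,*

$$\begin{aligned}
\frac{|\mathbf Q|-m}n&\Rightarrow U_0&&\text{if }c=\infty,\\
\frac{|\mathbf Q|-m}n&\Rightarrow U_0+\frac{N_0}{2c}&&\text{if }0<c<\infty,\\
\frac{2(k-n)}{n^{3/2}}\,(|\mathbf Q|-m)&\Rightarrow N_0&&\text{if }c=0.
\end{aligned}$$

*Proof.* We have $\sigma/n=n^{-1/2}+\sqrt n/\gamma\to1/c$. If $c=\infty$, combine Propositions 5.1 and 8.1. Otherwise $n/k\to1$, and we combine Proposition 5.1 with Theorem 6.1. ∎

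For example, when $k=n+1$ the mean occupancy is $(n^2-1)/2$. The probability of exceeding it by more than $xn^{3/2}/2$ tends to $\mathbb P(N_0>x)$.

## 8 Uniform Bounds on All Moments

**Proposition 8.1 (Moments).** *For every $p\ge1$ there is a constant $C_p$ such that $\|S-m\|_p\le C_p\sigma$ for all $k>n\ge2$.*

It suffices to treat integer $p$. In this section $C$ may depend on $p$. Put

$$R=\|S-m\|_p,\qquad K=\sigma+\sqrt{\sigma R}.$$

Both are finite by Lemma 4.1, and $K\ge1$. We bound $M(a)$ in terms of $K$, and then use Proposition 5.2 to show that $R\le CK$.

**Lemma 8.2.** *For every $a\in\mathbb Z$, $\big\|\sum_{u\ge0}\nu_u((\nabla\varphi_u)^2)\big\|_p\le2pk$. The same holds for every translate of $\varphi$.*

*Proof.* Fix $i$. For $t\le a$, put $\Psi_t=\varphi_{a-t}(X_i(t))\in[0,1]$ and $y_t=(\nabla\varphi_{a-t}(X_i(t-1)))^2$. We have

$$\Psi_t\ge\varphi_{a-t}\big(X_i(t-1)+\mathbf 1_{\{\omega_t=i\}}\big).$$

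Given $\mathcal F_{t-1}$, the right side has mean $\Psi_{t-1}$ and variance at least $y_t/(2k)$. So $\mathbb E[\Psi_t^2\mid\mathcal F_{t-1}]\ge\Psi_{t-1}^2+y_t/(2k)$. Summing gives $\mathbb E[\sum_{s=t}^ay_s\mid\mathcal F_{t-1}]\le2k$.

As in the classical energy inequality, successive conditioning now yields

$$\mathbb E\Big(\sum_ty_t\Big)^p\le p!\sum_{t_1\le\dots\le t_p}\mathbb E[y_{t_1}\cdots y_{t_p}]\le p!\,(2k)^p.$$

Average over $i$ using Minkowski's inequality. The argument for a translate is identical. ∎

**Lemma 8.3.** *For every $a\in\mathbb Z$, $\|M(a)\|_{2p}\le CK^{3/4}(K+|a-m|)^{1/4}$.*

*Proof.* Let $u_0=\lceil(a-m)^+/\varepsilon\rceil$ and $s=\sqrt{nu_0}$. A variable in $[0,1]$ has variance at most its mean, and at most one minus its mean. Hence (4) gives

$$\tfrac12\langle M(a)\rangle\le\sum_{u\ge u_0}\nu_u(\varphi_u)+\sum_{u<u_0}\nu_u(1-\varphi_u)+\lambda^2\sum_{u\ge0}\nu_u((\nabla\varphi_u)^2). \tag{13}$$

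By Lemma 8.2 and (2), the last term has $L^p$ norm at most $2p\sigma^2$.

Put $\zeta=a+W-S$. By (6), $X_i(a-u-1)\overset d=\lfloor(\zeta-u-1)/n\rfloor$. Also $\varphi_u(\lfloor(z-u-1)/n\rfloor)=\mathbb P(Z_u<z)$ for integer $z$. By Minkowski's inequality over $i$ and (T2), the first two sums in (13) have $L^p$ norms at most $\|A(\zeta)\|_p$ and $\|A'(\zeta)\|_p$, where

$$A(z)=\sum_{u\ge u_0}\mathbb P(Z_u<z),\qquad A'(z)=\sum_{0\le u<u_0}\mathbb P(Z_u\ge z).$$

Lemma 4.2(b) gives $\sum_{u\ge0}\mathbb P(Z_u<y)\le(y^++\mathbb EW)/\varepsilon$ for integer $y$. By the Markov property at time $u_0$,

$$\varepsilon A(z)\le\mathbb E(z-Z_{u_0})^++\mathbb EW\le(z-\varepsilon u_0)^++s+\mathbb EW.$$

Here $(\zeta-\varepsilon u_0)^+\le W+|S-m|$.

If $u_0=0$, then $A'=0$. Suppose that $u_0\ge1$. At most $((\varepsilon u_0-z)^++s)/\varepsilon$ indices $u<u_0$ satisfy $\varepsilon u\ge z-s$. For the other indices, Chebyshev's inequality bounds the terms by $s^2/(z-\varepsilon u)^2$, and these sum to at most $1+s/\varepsilon$. Thus

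$$\varepsilon A'(z)\le(\varepsilon u_0-z)^++3s,\qquad(\varepsilon u_0-\zeta)^+\le1+|S-m|.$$

By Lemma 4.2(a), $\|W\|_p/\varepsilon\le C\sigma^2$. By (2), $R/\varepsilon\le\sigma R$ and $s/\varepsilon=\sigma\sqrt{u_0}\le\sigma+\sigma^{3/2}|a-m|^{1/2}$. Therefore

$$\|\langle M(a)\rangle\|_p\le C\big(\sigma^2+\sigma R+\sigma^{3/2}|a-m|^{1/2}\big)\le CK^{3/2}(K+|a-m|)^{1/2}.$$

The increments of $M(a)$ are bounded by $\sigma$. Apply (T3) to the partial sums and use Fatou's lemma. ∎

*Proof of Proposition 8.1.* Put $p'=5p/4$.

*Lower tail.* Let $x\ge K$ and $a=\lfloor m-x\rfloor$, so that $|a-m|\le2x$. By (9), Lemma 8.3 and Markov's inequality,

$$\mathbb P(S\le m-x)\le\mathbb P(M(a)\le-x)\le C(K/x)^{3p/2}.$$

Since $p'<3p/2$, integration gives

$$\|(m-S)^+\|_{p'}\le CK. \tag{14}$$

*Upper tail.* Let $a\ge m$ be an integer. By Proposition 5.2, the variable $m+M(a)-\widehat S(a)$ has mean $\mathbb E(S-a)^+$ and is nonpositive on $\{S\le a\}$. We may therefore bound this mean by the expectation over $\{S>a\}$. Hölder's inequality, (10) and (14) give

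$$\mathbb E(S-a)^+\le\|M(a)\|_{2p}\,\mathbb P(S>a)^{1-1/(2p)}+CK\,\mathbb P(S>a)^{1-1/p'}. \tag{15}$$

Let $\tau(x)=\mathbb P(S>m+x)$ and $\Lambda=\sup_{x>0}x\,\tau(x)^{1/p'}$. This supremum is finite by Lemma 4.1. For $x\ge K$, take $a=\lceil m+x\rceil\le m+2x$. Then $\mathbb E(S-a)^+\ge x\tau(3x)$ and $\mathbb P(S>a)\le(\Lambda/x)^{p'}$. So (15) and Lemma 8.3 give

$$x^{p'}\tau(3x)\le CK^{3/4}x^{-1/8}\Lambda^{p'-5/8}+CK\Lambda^{p'-1}.$$

For $x<K$, the left side is at most $K^{p'}$. Taking the supremum over $x>0$,

$$\Lambda^{p'}\le C\big(K^{p'}+K^{5/8}\Lambda^{p'-5/8}+K\Lambda^{p'-1}\big).$$

This forces $\Lambda\le CK$. Since $p'>p$, it follows that $\|(S-m)^+\|_p\le CK$.

Combining the two tails gives $R\le C(\sigma+\sqrt{\sigma R})$. As $R$ is finite, $R\le C\sigma$. ∎

## 9 Conclusion

For identical links, the mean occupancy found in [1] splits as $(n-1)/2+m$. The two terms are the means of independent parts. One is exactly uniform, and the other is asymptotically Gaussian when $n\to\infty$ and $n/k$ has a positive limit. This gives the leading-order variance throughout the stable region as $k\to\infty$, and it locates a change in the shape of the distribution at $k-n\asymp\sqrt n$.

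We do not obtain the exact law of $S$ for fixed $k$ and $n$. When $n/k\to0$, our limit for $S$ is degenerate and a finer scale would be needed, although the limit for $|\mathbf Q|$ is unaffected. Unequal link rates would require a new idea, because (7) uses the same binomial kernel for every link.

## References

[1] P. Nain, G. Vardoyan, S. Guha, D. Towsley. On the analysis of a multipartite entanglement distribution switch. *Proc. ACM Meas. Anal. Comput. Syst.* 4(2), 2020. arXiv:2212.01784.

[2] P. Nain, G. Vardoyan, S. Guha, D. Towsley. Analysis of a tripartite entanglement distribution switch. *Queueing Systems* 101, 2022.

[3] G. Vardoyan, S. Guha, P. Nain, D. Towsley. On the stochastic analysis of a quantum entanglement distribution switch. *IEEE Trans. Quantum Eng.* 2, 2021.

[4] Y. Rahme, P. Moyal. A stochastic matching model on hypergraphs. *Adv. Appl. Probab.* 53, 2021.

[5] F. Mathieu. Online stochastic matchings: stability on hypergraphs. arXiv:2607.18935, 2026.

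[6] D. D. Nguyen, A. Bušić. Stability in stochastic hypergraph matching I: necessary and sufficient criteria. arXiv:2607.23778, 2026.

[7] S. Pal, J. Pitman. One-dimensional Brownian particle systems with rank-dependent drifts. *Ann. Appl. Probab.* 18, 2008.

[8] A. Dembo, L.-C. Tsai. Equilibrium fluctuation of the Atlas model. *Ann. Probab.* 45, 2017.

[9] F. Hernández, M. Jara, F. J. Valentim. Equilibrium fluctuations for a discrete Atlas model. arXiv:1507.04786, 2015.

[10] S. Meyn, R. L. Tweedie. *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press, 2009.

[11] I. Meilijson, A. Nádas. Convex majorization with an application to the length of critical paths. *J. Appl. Probab.* 16, 1979.

[12] D. L. Burkholder. Distribution function inequalities for martingales. *Ann. Probab.* 1, 1973.

[13] P. Hall, C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

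[14] R. van der Hofstad, M. Keane. An elementary proof of the hitting time theorem. *Amer. Math. Monthly* 115, 2008.

## Appendix A. Random Walk Formulas

We prove Lemma 4.2.

**(a)** Use $\mathbb Ee^{-\theta Z_1}=e^{-\theta}(1+(e^{n\theta}-1)/k)$ and $e^y-1\le y+y^2$ on $[0,1]$. At $\theta=\varepsilon/(2n)$, the stated bound equals $e^{-1/(4\sigma^2)}$. The two tail bounds follow from Markov's inequality and the maximal inequality for the supermartingale $e^{-\theta Z_u}$.

**(b)** The walk tends to $+\infty$ and its upward steps have size one. So it visits $z$ exactly when its minimum is at most $z$. Hence $G(z)=G(0)\mathbb P(W\ge-z)$. The renewal theorem gives $G(z)\to1/\varepsilon$ as $z\to\infty$, so $G(0)=1/\varepsilon$.

**(c)** The hitting time theorem [14] states that an integer walk with steps at most one first reaches $z\ge1$ at time $u$ with probability $(z/u)\mathbb P(Z_u=z)$. Our walk reaches $z$ almost surely, so these probabilities sum to one.

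**(d)** Lindley's equation reads $W\overset d=(W-Z_1)^+$, and $W-Z_1\ge-1$. Comparing means gives $\mathbb P(W-Z_1=-1)=\varepsilon$. So the law of $W-Z_1$ is that of $W$ with mass $\varepsilon$ moved from $0$ to $-1$. The same probability equals $(1-1/k)\mathbb P(W=0)$.

**(e)** For $u=nj+z\ge1$, direct computation gives

$$b(u,j)-b(u-1,j)=\frac k{n(k-1)}\Big(\varepsilon-\frac zu\Big)b(u,j).$$

For $u\le0$ the difference vanishes, except when $j=z=0$, where it is one. If $z\ge0$, parts (b) and (c) bound the required sum by $4/n+\mathbf 1_{\{z=0\}}$.

If $z<0$, all the differences are nonnegative. The sum is then $G(z)-G(z-1)=\mathbb P(W=-z)/\varepsilon$. For $w\ge1$, balancing the flow of Lindley's chain between $\{0,\dots,w-1\}$ and its complement gives

$$(k-1)\,\mathbb P(W=w)=\sum_{i=1}^{n-1}\mathbb P(W=w-i).$$

For $1\le w\le n-1$, this yields

$$\mathbb P(W=w)=\frac{\mathbb P(W=0)}{k-1}\Big(1+\frac1{k-1}\Big)^{w-1}\le\frac{6\varepsilon}n.$$

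The balance equation extends this bound to all $w\ge n$ by induction.

**(f)** The variable $Y$ is distributed as $\max_u(B_u-\lceil u/n\rceil)=\max_j(B_{nj}-j)$. Hence $Y\overset d=(Y+B_n-1)^+$, with $B_n$ independent of $Y$. As in (d), $\mathbb P(Y+B_n=0)=\varepsilon$. Therefore

$$\mathbb E(1+w)^Y=\frac{\varepsilon w}{1+w-(1+w/k)^n}=\Big(1-\frac{\alpha_2}\varepsilon w-\frac{\alpha_3}\varepsilon w^2-\cdots\Big)^{-1}.$$

Compare the coefficients of $w$ and $w^2$. ∎

## Appendix B. Proof of Lemma 6.2

### B.1 An exact formula for $V$

We have $Y_{u+1}+B_1=\lfloor(W-Z_1-u)/n\rfloor$. So Lemma 4.2(d) gives

$$\mathbb EF(Y_{u+1}+B_1)=\mathbb EF(Y_u)-\begin{cases}\varepsilon\nabla F(-j-1)&\text{if }u=nj,\\0&\text{if }n\nmid u.\end{cases} \tag{16}$$

First, $\mathbb Eg_0(Y_1)=1-(1+\lambda)\mathbb P(W=0)=0$. For $u\ge1$, take $F=g_{u-1}$ in (16). The correction vanishes by (7), since $\nabla g_{u-1}=k(g_u-g_{u-1})$. Thus $\mathbb Eg_u(Y_{u+1})=\mathbb Eg_{u-1}(Y_u)$, which proves the first claim.

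Next take $F=h_u^2$. The left side of (16) becomes

$$\mathbb E\big[h_{u+1}(Y_{u+1})^2\big]+\frac{k-1}{k^2}\,\mathbb E\big[g_u(Y_{u+1})^2\big].$$

By Jensen's inequality and dominated convergence, $\mathbb E[h_u(Y_u)^2]\le\mathbb E[h(\lfloor(W-Z_u)/n\rfloor)^2]\to0$ as $u\to\infty$. Summing over $u$ therefore gives

$$\frac{k-1}{k^2}V=\mathbb E(Y-\lambda)^2-\varepsilon\sum_{j\ge0}g_{nj}(-j-1)\big[2h_{nj}(-j)-g_{nj}(-j-1)\big]. \tag{17}$$

The summand for $j=0$ is $\lambda^2$. For $j\ge1$, put $P_j=\mathbb P(B_{nj}\ge j)$ and $d_j=\mathbb E(B_{nj}-j)^+/j$. Then $h_{nj}(-j)=jd_j-\lambda P_j$. The binomial identity

$$\mathbb E\big[(B_u-u/k)\mathbf 1_{\{B_u>j\}}\big]=\frac{u-j}k\,b(u,j),$$

applied at $u=nj$, gives

$$d_j=\varepsilon\lambda\,b(nj,j)-\varepsilon\,\mathbb P(B_{nj}>j)=-\varepsilon g_{nj}(-j-1). \tag{18}$$

Substitute these into (17) and multiply by $\varepsilon^2/\rho$:

$$\frac{k-1}k\,\frac V{\sigma^2}=\frac{\varepsilon^2}\rho\big(\mathbb E(Y-\lambda)^2-\varepsilon\lambda^2\big)-\frac\varepsilon\rho\sum_{j\ge1}d_j\big[2\varepsilon\lambda P_j-(2\varepsilon j+1)d_j\big]. \tag{19}$$

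### B.2 Passage to the limit

Note that $\varepsilon\lambda=\rho(1-1/n)$. By Lemma 4.2(f), the first term of (19) equals

$$\frac{2\varepsilon\alpha_3+2\alpha_2^2+\varepsilon\alpha_2-2\varepsilon\lambda\alpha_2+\rho(\varepsilon\lambda)^2}\rho=\frac{\rho(3-\rho+\rho^2)}6+O(1/n).$$

For the series, Lemma 4.2(a) gives $P_j\le e^{-\varepsilon^2j/4}$ and $d_j=\mathbb E(-Z_{nj})^+/(nj)\le2e^{-\varepsilon^2j/4}/(\varepsilon j)$. Also $d_j\le j^{-1/2}$, because the mean and variance of $B_{nj}$ are at most $j$. Treating $\varepsilon^2j\ge1$ and $\varepsilon^2j<1$ separately, we obtain

$$P_j\le e^{-\varepsilon^2j/4},\qquad0\le d_j\le2j^{-1/2}e^{-\varepsilon^2j/4}. \tag{20}$$

*Case $r=0$.* By (18), $d_j\le\rho\,b(nj,j)\le\rho(e\rho)^j$. So the second term of (19) tends to zero, as does the first.

*Case $0<r<1$.* For fixed $j$, $B_{nj}$ converges to $\Pi_j$ in distribution, with bounded second moments. So $P_j\to\bar P_j$ and $d_j\to\bar d_j$. Dominated convergence, justified by (20), gives (11).

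*Case $r=1$.* The first term of (19) tends to $1/2$. By (20), $\varepsilon\sum_jd_j^2=O(\varepsilon\log(1/\varepsilon))\to0$. Apart from the factor $1/\rho\to1$, the rest of the subtracted term is

$$\sum_{j\ge1}\varepsilon^2\cdot\frac{2d_j}\varepsilon\Big[\varepsilon\lambda P_j-\varepsilon^2j\,\frac{d_j}\varepsilon\Big]. \tag{21}$$

Write this as an integral over $s>0$ by setting $j=\lceil s/\varepsilon^2\rceil$. By (20), the integrand is dominated by $C(1+s^{-1/2})e^{-s/2}$. For a standard Gaussian $N_0$, define

$$I_0(y)=\mathbb P(N_0>y),\qquad I_1(y)=\mathbb E(N_0-y)^+,\qquad I_2(y)=\tfrac12\mathbb E\big((N_0-y)^+\big)^2.$$

These satisfy $I_2'=-I_1$, $2I_2(y)=I_0(y)-yI_1(y)$ and $I_2(0)=1/4$.

For fixed $s$, $(B_{nj}-j)/\sqrt j\Rightarrow N_0-\sqrt s$, with bounded second moments. Hence $P_j\to I_0(\sqrt s)$ and $d_j/\varepsilon\to I_1(\sqrt s)/\sqrt s$. Substituting $s=y^2$, the limit of (21) is

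$$4\int_0^\infty I_1(y)\,[I_0(y)-yI_1(y)]\,dy=8\int_0^\infty I_1I_2\,dy=4I_2(0)^2=\frac14.$$

So $V/\sigma^2\to1/2-1/4=1/4$.

Finally, $g_u=1$ on the nonnegative integers. Therefore

$$V\ge\sum_{u\ge0}\mathbb P(W\ge u+1)=\mathbb EW\ge n\,\mathbb EY=\rho m.$$

Dividing by $\sigma^2$ and passing to the limit gives $v(r)\ge r^2(1-r)/2$. ∎

## Appendix C. Proof of Lemma 6.3

Here $C$ may depend on $c$. By Proposition 8.1, $\mathbb E|S-a|\le C\sigma$.

### C.1 The empirical distribution of the levels

Define

$$\eta_u=\sup_{x\in\mathbb Z}\mathbb E\big|\nu_u([x,\infty))-\mathbb P(Y_{u+1}\ge x)\big|.$$

Fix $x$ and put $z=-u-1-nx$. By Lemma 4.2(b), $\mathbb P(Y_{u+1}\ge x)=\varepsilon\sum_jb(nj+z,j)$. By (5),

$$\nu_u([x,\infty))=\varepsilon\sum_{j\ge0}b(nj+z+a-S_{x-j},\,j)+\frac1kM^{\varphi(\cdot-x)}(a-u-1).$$

By (4) and Lemma 8.2 with $p=1$, the last term has $L^1$ norm at most $\sqrt{2/k}$.

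Compare the two series term by term. In each expected absolute difference we may replace $S_{x-j}$ by $S$. Telescoping from $z$ to $z+a-S$ and applying Lemma 4.2(e), we bound the total by

$$\frac{6\varepsilon}n\,\mathbb E|S-a|+\varepsilon\,\mathbb P(|S-a|\ge|z|).$$

Whatever $x$ is, $|z|$ is at least the distance from $u+1$ to $n\mathbb Z$. Over $n$ consecutive values of $u$, this distance is zero once and takes each positive value at most twice. Hence, for every $i\ge0$,

$$\sum_{u=ni}^{ni+n-1}\eta_u\le\sqrt{2n}+\varepsilon+8\varepsilon\,\mathbb E|S-a|\le C\sqrt n. \tag{22}$$

### C.2 The main part of the sum

Let $\beta_u=\max_jb(u,j)$. The standard bound on binomial point probabilities gives $\beta_u^2\le C\min\{1,k/u\}$. Since the binomial law is unimodal, $g_u$ has total variation at most $L_u:=1+2\lambda\beta_u$. Also $|g_u|\le L_u$, so $g_u^2$ has total variation at most $2L_u^2$.

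For a function $F$ of total variation $L$, summation by parts gives $\mathbb E|\nu_u(F)-\mathbb EF(Y_{u+1})|\le L\eta_u$. Apply this to $g_u$ and $g_u^2$, and recall from Lemma 6.2 that $\mathbb Eg_u(Y_{u+1})=0$. We get

$$\mathbb E\Big|\operatorname{Var}_{\nu_u}(g_u)-\mathbb E\big[g_u(Y_{u+1})^2\big]\Big|\le3L_u^2\eta_u.$$

Put $J=\lceil n^{1/4}/\varepsilon^2\rceil$. For $ni\le u<n(i+1)$ we have $\beta_u^2\le Ck/(n(i+1))$. By (22) and (2), the terms with $u<nJ$ contribute at most

$$C\sqrt n\sum_{i=0}^{J-1}\Big(1+\frac{\lambda^2k}{n(i+1)}\Big)\le C\sigma^2\big(n^{-1/4}+n^{-1/2}\log n\big)\le C\sigma^2n^{-1/4}.$$

### C.3 The remote part of the sum

We have $g_u(x)^2\le(1+\lambda)^2\varphi_u(x+1)$. By (2), (6) and $S\ge0$, both $\mathbb E\nu_u(g_u^2)$ and $\mathbb E[g_u(Y_{u+1})^2]$ are at most

$$(n+1)^2\,\mathbb P(Z_u<|a|+n+W).$$

Take $\theta=\varepsilon/(4n)$. Lemma 4.2(a) gives $\mathbb Ee^{\theta W}\le2$ and $\mathbb Ee^{-\theta Z_u}\le e^{-3u/(16\sigma^2)}$. By (2), $\theta(|a|+n)\le C$. So the probability above is at most $Ce^{-3u/(16\sigma^2)}$.

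Since $nJ\ge n^{1/4}\sigma^2$, the terms with $u\ge nJ$ contribute at most

$$C(n+1)^2\sigma^2e^{-3n^{1/4}/16}\le C\sigma^2n^{-1/4}.$$

Adding the two parts and using (4) proves the lemma. ∎
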